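\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\P{\mathbb P}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\eps{\varepsilon}
\def\one{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A sharp small-delay threshold for comparison of anticipated BSDEs and for consumption from a Volterra cash flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the noise coefficient of a controlled equation is delayed by $\delta$, a positive terminal price can produce a negative adjoint process. We find the threshold at which this happens as $\delta\to0$. For scalar Lipschitz BSDEs with anticipation $\delta$ in both unknowns, the comparison theorem holds for bounded differences of the data up to an error $e^{-(\kappa+o(1))/\delta}$, and we identify the best constant $\kappa$. We then consider logarithmic consumption from a delayed Volterra cash flow with continuous volatility $\sigma_0$ and a smooth drift kernel that is nondecreasing in its first variable. The largest ratio between the bounds of the terminal price that guarantees a finite value is $\exp\{(\kappa_*+o(1))/(\delta\max\sigma_0^2)\}$. Here $\kappa_*$ is the best constant in a Lyapunov inequality for $x'(t)=-a(t)x(t-1)$. We give an entropy formula for it and prove that $0.29<\kappa_*<0.31$.
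\end{abstract}

\noindent\textbf{MSC}: Primary: 60H20, 93E20; Secondary: 60F10, 34K50, 34K11\\[4pt]
\textbf{Keywords}: Anticipated backward equations, delayed stochastic Volterra equations, comparison theorem, large deviations, optimal consumption.

\section{Introduction}
In stochastic control the adjoint process is a price, and an unbounded increasing utility can be maximized against it only if it is positive. For a classical backward stochastic differential equation (BSDE), positivity follows from Girsanov's theorem. If the noise coefficient of the state is delayed, the adjoint equation contains a future value of its own martingale integrand. Its dual process then changes sign and is no longer a density. This paper measures how much positivity survives when the delay is small.

The question comes from the consumption problem of Konan and Aman \cite{KA}, a delayed version of one studied by Agram, \O ksendal and Yakhlef \cite{AOY}. The cash flow equals $x_0$ on $[-\delta,0]$ and satisfies, for $t\in[0,T]$,
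\begin{equation}\label{cash}
X^u(t)=x_0+\int_0^t\big[b_0(t,s)X^u(s-\delta)-u(s)\big]ds+\int_0^t\sigma_0(s)X^u(s-\delta)\,dB(s).
\end{equation}
Given a random terminal price $\theta$, one looks for
\begin{equation}\label{value}
V_\delta(\theta)=\sup_u J(u),\qquad J(u)=\E\Big[\theta X^u(T)+\int_0^T\log u(t)\,dt\Big],
\end{equation}
where $u>0$ is adapted to a subfiltration $(\G_t)$. The first order condition in \cite{KA} is $\hat u(t)=1/\E[p(t)|\G_t]$, with $p$ the adjoint process, and $p$ is then computed by a change of measure. That last step is not valid in general: $p$ can be negative and $V_\delta(\theta)$ infinite although $\theta>0$ (Remark \ref{rem:KA}). We therefore ask \emph{how widely $\theta$ may vary before the problem becomes ill posed}. In other words, what is
\begin{equation}\label{S}
S(\delta)=\sup\big\{S\ge1:\ V_\delta(\theta)<\infty\text{ whenever }1\le\theta\le S\big\}\qquad(\sup\emptyset=1)?
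\end{equation}

Let $b_0$, $\partial_tb_0$ and $\sigma_0\not\equiv0$ be deterministic and continuous. If $\partial_tb_0\ge0$, we prove that for every information flow $(\G_t)$
\begin{equation}\label{main}
\lim_{\delta\to0}\delta\log S(\delta)=\frac{\kappa_*}{\max\sigma_0^2},\qquad
\kappa_*=\frac1{2e^2}\exp\bigg\{\inf_r\int_\R r(t)\log\frac{r(t)}{\big(\int_t^{t+1}r\big)^2}\,dt\bigg\}.
\end{equation}
The infimum is over probability densities, and $0.29<\kappa_*<0.31$. If instead $\partial_tb_0$ is negative somewhere and $\sigma_0$ has no zero, then $S(\delta)$ stays bounded as $\delta\to0$.

The same mechanism gives a comparison theorem for nonlinear scalar Lipschitz BSDEs with anticipation $\delta$ in both unknowns. Let the difference of two terminal values lie in $[m,M]$, with $m>0$, and let the data after $T$ agree. For small $\delta$ the solutions are ordered if $M/m\le e^{(\kappa-\eps)/\delta}$, and they need not be ordered if $M/m\ge e^{(\kappa+\eps)/\delta}$. The constant $\kappa$ depends only on the Lipschitz constants in the martingale integrand. We also show that the first zero $\tau$ of $dX(t)=\sigma X(t-\delta)dB(t)$, started from the constant $1$, satisfies $\sigma^2\delta\log\E\tau\to\kappa_*$.

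The comparison theorem of Peng and Yang \cite{PY} requires a generator that is increasing in the anticipated value and does not contain the anticipated integrand. Related results cover Volterra equations \cite{WS}, systems \cite{Xu1} and infinite anticipation \cite{CY}. Xu \cite{Xu2} admits the anticipated integrand, under an ordering hypothesis on the generators that involves their anticipated arguments. Our theorem needs only a Lipschitz bound in the arguments at time $t+\delta$, and we know of no earlier sharp estimate of the failure of comparison. On the forward side, Scheutzow \cite{Sch} proved that $dX(t)=X(t-1)dB(t)$ has an exact growth rate. Large deviations for delay equations on a fixed interval were obtained by Mohammed and Zhang \cite{MZ}. Dolinsky \cite{Dol} computes exponential moments of delayed double integrals at the same speed $1/\delta$. The closest result on exit times is that of Lipshutz \cite{Lip}, which assumes uniformly elliptic noise and a bounded domain attracted to a stable orbit. Neither assumption holds here.

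Linearizing a nonlinear BSDE produces coefficients that are merely adapted, so we cannot use the Markov property as in Freidlin--Wentzell theory. Instead we cut the logarithm of the dual process into small successive drawdowns, and bound their total cost by a deterministic inequality.

Section 2 gives the setting and the duality formula. Section 3 studies the constant, and Section 4 the sign of the dual process. The comparison theorem is proved in Section 5, and the consumption problem is treated in Section 6.

\section{Formulation of the problem}
Let $B$ be a real Brownian motion with augmented natural filtration $(\F_t)$, and write $\E_t=\E[\,\cdot\,|\F_t]$. Conditional expectations under time integrals are optional projections. We fix $T>0$, $L\ge0$, $K_0\ge0$ and $K>0$, and let $\delta\in(0,1)$. Two spaces will be used:
\begin{itemize}
\item $\mathcal M^2$, the real progressive processes with $\E\int_0^T\varphi(t)^2dt<\infty$, extended by zero outside $[0,T]$;
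\item $\mathcal S^2$, those which are continuous on $[0,T]$ and satisfy $\E\sup_{t\le T}\varphi(t)^2<\infty$.
\end{itemize}
We consider the anticipated equation
\begin{equation}\label{bsde}
p(t)=\xi+\int_t^TF(s,p,q)\,ds-\int_t^Tq(s)\,dB(s),\qquad \xi\in L^2(\F_T),
\end{equation}
under the following assumption.
\begin{description}
\item[(A1)] $F$ maps $\mathcal M^2\times\mathcal M^2$ into $\mathcal M^2$. For any two pairs, with $P=p-p'$ and $Q=q-q'$, we have $dt\otimes d\P$-a.e.
\[
F(t,p,q)-F(t,p',q')\le U(t)+L\,\E_t\int_t^TP^+(s)\,ds,
\]
where $U(t)=L|P(t)|+K_0|Q(t)|+\E_t\big[L|P(t+\delta)|+K|Q(t+\delta)|\big]$.
\end{description}
Thus $F$ may depend in any Lipschitz way on the values of $(p,q)$ at $t$ and $t+\delta$, and it may contain a nondecreasing Volterra term in $p$. Prescribed data on $(T,T+\delta]$ can be absorbed into $F$. Exchanging the two pairs in (A1) gives a lower bound, so $F$ is Lipschitz for the norms $(\E\int_0^Te^{ct}\varphi^2dt)^{1/2}$, uniformly in $c\ge0$. The contraction argument of \cite[Theorem 4.2]{PY} therefore gives a unique solution of \eqref{bsde} in $\mathcal S^2\times\mathcal M^2$.

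For the linear case, let $\alpha,\bar\alpha,\beta,\bar\beta$ be progressive. Let $k(t,s)$, $s\le t$, be jointly measurable for the progressive $\sigma$-field in $(t,\omega)$ and the Borel one in $s$. Suppose that
\begin{equation}\label{bounds}
|\alpha|,\ |\bar\alpha|,\ |k|\le L,\qquad|\beta|\le K_0,\qquad|\bar\beta|\le K.
\end{equation}
These coefficients define the generator
\begin{equation}\label{lin}
G(t,p,q)=(\alpha p+\beta q)(t)+\E_t\Big[(\bar\alpha p+\bar\beta q)(t+\delta)+\int_t^Tk(s,t)p(s)\,ds\Big].
\end{equation}
For $t_0\in[0,T]$, $y\in\R$ and $v\in\mathcal M^2$, they also define the forward equation
\begin{equation}\label{fwd}
\begin{aligned}
dY(t)={}&\Big[\alpha(t)Y(t)+\bar\alpha(t)Y(t-\delta)+\int_{t_0}^tk(t,s)Y(s)\,ds+v(t)\Big]dt\\
&+\big[\beta(t)Y(t)+\bar\beta(t)Y(t-\delta)\big]dB(t),\qquad Y(t_0)=y,\quad Y=0\text{ before }t_0.
\end{aligned}
\end{equation}
The \emph{dual process} $\Phi(t_0,\cdot)$ is the solution for $y=1$ and $v=0$. By the Burkholder--Davis--Gundy and Gronwall inequalities, for $n\ge1$ and $t_0\le s\le t\le T$,
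\begin{equation}\label{mom}
\E_{t_0}\sup_{t\le T}|\Phi(t_0,t)|^n\le C_n,\qquad \E_{t_0}|\Phi(t_0,t)-\Phi(t_0,s)|\le C\sqrt{t-s}.
\end{equation}
The constants depend only on $n,L,K_0,K,T$. For $k=0$ and $v=0$, the next identity is \cite[Theorem 2.1]{PY}.

\begin{proposition}[Duality formula]\label{dual}
Let $g\in\mathcal M^2$, and let $(p,q)\in\mathcal S^2\times\mathcal M^2$ solve \eqref{bsde} with generator $G+g$. Then
\[
y\,p(t_0)+\E_{t_0}\int_{t_0}^Tp(t)v(t)\,dt=\E_{t_0}\Big[Y(T)\xi+\int_{t_0}^TY(t)g(t)\,dt\Big].
\]
\end{proposition}
\begin{proof}
Apply It\^o's formula to $Yp$ and take $\E_{t_0}$. The stochastic integrals are martingales, since $\sup|Y|$ and $\sup|p|$ are square integrable. The terms in $\alpha,\beta$ cancel pointwise, and those in $k$ cancel by Fubini's theorem. The terms in $\bar\alpha,\bar\beta$ cancel after a shift by $\delta$, because $Y=0$ before $t_0$ and $p=q=0$ after $T$.
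\end{proof}

We can now define the constant. For $a\in L^2(0,\infty)$, extended by zero, let $x_a$ solve
\begin{equation}\label{dde}
x'(t)=-a(t)\big[K_0x(t)+Kx(t-1)\big]\quad(t>0),\qquad x=1\text{ on }(-\infty,0].
\end{equation}
Set
\begin{equation}\label{kappa}
\kappa=\kappa(K_0,K)=\inf\big\{\tfrac12\|a\|_2^2:\ x_a\text{ has a zero}\big\},\qquad\kappa_*=\kappa(0,1).
\end{equation}
Clearly $\kappa(0,K)=\kappa_*/K^2$, and the choice $a=\one_{[0,1]}$ gives $\kappa_*\le\frac12$.

\section{A sharp Lyapunov inequality for the delay equation}
Throughout this section $\Lambda(t)=\int_{t-1}^t\lambda(s)\,ds$. The substitution $\lambda=-x'/x$ is the classical generalized characteristic equation of oscillation theory \cite{GL}.

\begin{lemma}\label{det}
\begin{itemize}
\item[(i)] The infimum \eqref{kappa} may be restricted to $a\ge0$, and $\kappa_*/(K_0+K)^2\le\kappa\le\kappa_*/K^2$.
\item[(ii)] For every $\eps>0$ there are $\ell>0$ and $a$, vanishing outside $[0,\ell]$, such that $\frac12\|a\|_2^2\le\kappa+\eps$ and $x_a(\ell)<0$.
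\item[(iii)] Let $\rho\in(0,1)$ satisfy $\rho K_0<K$. Let $\lambda\ge0$ be integrable and vanish on $(-\infty,0)$. If $\Lambda(t_1)\ge\log(1/\rho)$ for some $t_1$, then
\[
\frac12\int\frac{\lambda(t)^2\,dt}{(K_0+Ke^{\Lambda(t)})^2}\ \ge\ (1-\rho)^2\Big(1-\frac{\rho K_0}K\Big)^2\kappa .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $t_1$ be the first zero of $x=x_a$, and put $\lambda=(-x'/x)^+$ before $t_1$. Then $x(t-1)/x(t)\le e^{\Lambda(t)}$, so $\tilde a=\one_{[0,t_1)}\lambda/(K_0+Ke^\Lambda)$ satisfies $0\le\tilde a\le|a|$. On $[0,t_1)$ we have $0<x_{\tilde a}=\exp(-\int_0^\cdot\lambda)\le x$, whence $x_{\tilde a}(t_1)=0$. Thus $\kappa$ is the infimum of
\[
\frac12\int_0^{t_1}\Big(\frac{x'(t)}{K_0x(t)+Kx(t-1)}\Big)^2dt
\]
over nonincreasing absolutely continuous paths that equal $1$ on $(-\infty,0]$ and have a first zero $t_1$. For these paths the denominator lies between $Kx(t-1)$ and $(K_0+K)x(t-1)$.

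(ii) Take a nearly optimal $a$, and let $t_1$ be the first zero of $x_a$. Replace $a$ by a small constant $c>0$ on $(t_1,\ell]$, where $\ell=t_1+1$, and by $0$ afterwards. Then $x_a(\ell)=-cK\int_{t_1}^\ell e^{-cK_0(\ell-s)}x_a(s-1)\,ds<0$.

(iii) Assume that the integral is finite. Let $x(t)=\exp(-\int_{-\infty}^t\lambda)$ and $\rho'=x(t_1)/x(t_1-1)\le\rho$. Put $\tilde x=x$ up to $t_1-1$, and $\tilde x=(x-x(t_1))/(1-\rho')$ on $[t_1-1,t_1]$. This path is absolutely continuous, equals $1$ on $(-\infty,0]$ and vanishes at $t_1$. For $t\le t_1$,
\[
|\tilde x'(t)|\le\frac{|x'(t)|}{1-\rho},\qquad \tilde x(t-1)=x(t-1),\qquad\tilde x(t)\ge x(t)-\rho\,x(t-1).
\]
Hence $K_0\tilde x(t)+K\tilde x(t-1)\ge(1-\rho K_0/K)\,x(t)\,(K_0+Ke^{\Lambda(t)})$. So $\tilde x$ solves \eqref{dde} on $[0,t_1]$ with a coefficient $a$ such that
\[
(1-\rho)(1-\rho K_0/K)\,|a|\le\lambda/(K_0+Ke^\Lambda).
\]
The claim follows from \eqref{kappa}.
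\end{proof}

For a function $r$ write $\bar r(t)=\int_t^{t+1}r$. Let $\mathcal R$ be the set of probability densities on $\R$ for which $r\log r$ and $r\log\bar r$ are integrable, and put $\mathcal I(r)=\int r\log(r/\bar r^{\,2})$. The formula below is in the spirit of the Donsker--Varadhan formula for a principal eigenvalue \cite{DV}. Step 1 of its proof is a weighted form of an argument of Li \cite{Li}.

\begin{theorem}[Entropy formula]\label{entropy}
We have $\kappa_*=\frac1{2e^2}\exp\{\inf_{\mathcal R}\mathcal I\}$, and
\[
0.29<\frac{576\cdot3^{1/4}}{353\,e^2}\le\kappa_*\le\frac{3\exp\{6/(e^3-1)\}}{2e^2(1-e^{-3})^2}<0.31 .
\]
In particular $0<\kappa(K_0,K)<\infty$.
\end{theorem}
\begin{proof}
Here $K_0=0$ and $K=1$. Before the first zero of $x$, the function $\lambda=-x'/x$ therefore satisfies $a=\lambda e^{-\Lambda}$.

\emph{Step 1: $\log(2\kappa_*)\le\mathcal I(r)-2$ for $r\in\mathcal R$.} Let $0<A<2\kappa_*$, $r_n=r\one_{[-n,n]}$ and $a=\sqrt{Ar_n}$. Since $\|a\|_2^2<2\kappa_*$, the solution of \eqref{dde} started at time $-n$ stays positive. Its $\lambda$ is nonnegative and integrable. The inequality $\log z\le z-1$, with $z=\lambda\bar r_n/r_n$, gives almost everywhere
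\[
r_n\log a\le r_n\log(r_n/\bar r_n)-r_n+\lambda\bar r_n-r_n\Lambda .
\]
By Fubini's theorem $\int\lambda\bar r_n=\int r_n\Lambda<\infty$. Hence
\[
(\log A+2)\int r_n\le\int r_n\log r_n-2\int r_n\log\bar r_n .
\]
Now $\bar r_n=\bar r$ on $[-n,n-1]$, and $\int_{n-1}^nr\log\bar r_n=\int_0^{\bar r(n-1)}\log u\,du\to0$. Let $n\to\infty$ and then $A\uparrow2\kappa_*$.

\emph{Step 2: the reverse inequality.} Let $a\ge0$, let $t_1$ be the first zero of $x=x_a$, and set $a=0$ after $t_1$. Solve $y'(t)=a(t)y(t+1)$ backwards from $y=1$ on $[t_1,\infty)$, and put $r(t)=a(t)x(t-1)y(t+1)$. Then
\begin{equation}\label{cons}
x(t)y(t+1)=\bar r(t),\qquad t\in\R,
\end{equation}
because both sides have derivative $r(t+1)-r(t)$ and vanish at $t_1$.

We claim that $y\ge0$. By \eqref{cons}, $y(0)=\bar r(-1)=0$, so $y$ has a largest zero $s_0<t_1$. Then $\bar r(s_0-1)=0$, while $x(t-1)y(t+1)>0$ on $(s_0-1,s_0)$. Thus $a=0$ a.e.\ on that interval, and $y$ vanishes there. The equation now forces $y=0$ on $(-\infty,s_0]$, which proves the claim.

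So $r\ge0$, and $r\ne0$ since $\bar r(t_1-1)=x(t_1-1)>0$. Multiply $y$ by a constant so that $\int r=1$. Then $r\in\mathcal R$. Indeed, $r$ is square integrable with compact support, and $\bar r(t)\ge\int_t^{n+1}r$ on $[n,n+1]$ gives
\[
0\le-\int_n^{n+1}r\log\bar r\le-\int_0^{\bar r(n)}\log u\,du\le1 .
\]
By \eqref{cons}, $r=\lambda\bar r$ before $t_1$. Hence $\int r\Lambda=\int_{-\infty}^{t_1}\lambda\bar r=1$, and $a=(r/\bar r)e^{-\Lambda}$ on $\{r>0\}$. Jensen's inequality yields
\[
\log\|a\|_2^2\ge\int r\log(a^2/r)=\mathcal I(r)-2 .
\]
Together with Lemma \ref{det}(i), this proves the formula.

\emph{Step 3: the upper bound.} Let $R(t)=1/(1+e^{-3t})$ and $r=R'=3R(1-R)$. Then $\bar r(t)=(1-e^{-3})R(t+1)(1-R(t))$. With $u=R(t)$ we have $R(t+1)=ue^3/(1-u+ue^3)$, and integration in $u$ gives
\[
\int r\log r=\log3-2,\qquad\int r\log\bar r=\log(1-e^{-3})-\frac3{e^3-1}-1 .
\]
This is the stated upper bound.

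\emph{Step 4: the lower bound.} Let $r\in\mathcal R$ have distribution function $R$. For $\eps>0$ we have $\int\bar r\,'\log(\bar r+\eps)=0$, since $\bar r$ vanishes at $\pm\infty$. Letting $\eps\downarrow0$ gives $\int r(t)\log\bar r(t-1)\,dt=\int r\log\bar r$. Put
\[
w(u)=1+\frac1{16\min(u,1-u)},\qquad\text{so that}\qquad\int r\log w(R)=\int_0^1\log w=\log\frac{9^{9/8}}8 .
\]
By Jensen's inequality,
\begin{equation}\label{jensen}
\mathcal I(r)\ge\log\frac{9^{9/8}}8-\log\int_{\{0<R<1\}}w(R(t))\,\bar r(t)\,\bar r(t-1)\,dt .
\end{equation}
For $s\in[0,1)$ and $n\in\mathbb Z$ put $u_n=R(s+n)$ and $d_n=u_{n+1}-u_n$, so that $\sum d_n=1$. The last integral equals $\int_0^1\sum w(u_n)d_{n-1}d_n\,ds$, the sum being over $0<u_n<1$.

Choose $j$ with $u_j\le\frac12<u_{j+1}$, and let $D\ge d_j$ be the sum of the $d_n$ with $n\equiv j$ modulo $2$. Then $\sum d_{n-1}d_n\le D(1-D)$. Since $d_{n-1}\le u_n$ and $d_n\le1-u_n$, also
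\[
\sum\frac{d_{n-1}d_n}{\min(u_n,1-u_n)}\le\sum_{n\le j}d_n+\sum_{n>j}d_{n-1}=1+d_j\le1+D .
\]
Therefore $\sum w(u_n)d_{n-1}d_n\le D(1-D)+\frac{1+D}{16}\le\frac{353}{1024}$. Inserting this in \eqref{jensen} gives the lower bound.
\end{proof}

\section{The sign of the dual process}
The main estimate uses neither linearity nor a Markov property. It applies to any memory of length at most $\delta$, and to any horizon.

\begin{theorem}[Hitting estimate]\label{hit}
Let $X(t)=1+\int_{t_0}^t\mu\,ds+\int_{t_0}^t\nu\,dB$, $t\ge t_0$, be an It\^o process with first zero $\tau$. Let $X^*(t)$ be its maximum over $[(t-\delta)\vee t_0,t]$. Suppose that before $\tau$
\[
\mu\ge-LX^*,\qquad|\nu|\le K_0X+KX^* .
\]
There are $C,\delta_0>0$, depending only on $L,K_0,K$, such that for all $\delta\le\delta_0$ and $H>0$
\[
\P(\tau\le t_0+H\,|\,\F_{t_0})\le\Big(1+\frac H\delta\Big)\exp\Big\{-\frac\kappa\delta+\frac C{\delta^{5/6}}\Big\}.
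\]
\end{theorem}
\begin{proof}
\emph{Step 1: successive drawdowns.} Put $\eta=\delta^{1/6}$, $\tau_0=t_0$ and
\[
\tau_{i+1}=\inf\Big\{t\ge\tau_i:\ X(t)\le e^{-\eta}\max_{[\tau_i,t]}X\Big\}.
\]
The finite $\tau_i$ are strictly increasing and smaller than $\tau$. If $\tau<\infty$, they are all finite. For $t<\sup_i\tau_i$ define
\[
N(t)=\#\{i\ge1:\ t-\delta<\tau_i\le t\},\qquad \Gamma(t)=K_0+Ke^{\eta(N(t)+1)} .
\]
The points counted by $N(t)$ cut $[(t-\delta)\vee t_0,t]$ into at most $N(t)+1$ pieces. On each piece $\log X$ falls by at most $\eta$. Hence $X^*/X\le e^{\eta(N+1)}$. By It\^o's formula, the diffusion coefficient of $\log X$ is at most $\Gamma$ in absolute value, and its drift is at least $-c_0\Gamma^2$, where $c_0=L/K^2+\frac12$.

Define the cost of the $i$th drawdown by
\[
\zeta_i=\frac{\eta^2}{2A_i},\qquad A_i=\int_{\tau_i}^{\tau_{i+1}}\Gamma(t)^2dt,
\]
with $\zeta_i=0$ if $\tau_{i+1}=\infty$. It is $\F_{\tau_{i+1}}$-measurable.

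On $\{A_i\le v\}$, the martingale part of $\log X$ falls by at least $\eta-c_0v$ within $[\tau_i,\tau_{i+1}]$, and its quadratic variation there is at most $v$. By the Dambis--Dubins--Schwarz theorem, its increments from $\tau_i$ are a time change of a Brownian motion $W$ independent of $\F_{\tau_i}$. By L\'evy's theorem, the largest fall of $W$ on $[0,v]$ has the law of $\max_{[0,v]}|W|$ (see \cite{RY} for both theorems). Thus, on $\{\tau_i<\infty\}$,
\[
\P(A_i\le v\,|\,\F_{\tau_i})\le2\exp\Big\{-\frac{((\eta-c_0v)^+)^2}{2v}\Big\}\le2e^{c_0\eta}e^{-\eta^2/(2v)} .
\]
With $C_0=2e^{c_0}$ we obtain
\begin{equation}\label{tail}
\P(\zeta_i\ge z\,|\,\F_{\tau_i})\le C_0e^{-z},\qquad z>0 .
\end{equation}

\emph{Step 2: a zero requires a costly cluster.} Say that $j$ \emph{opens a cluster} if $j=0$ or $\tau_j-\tau_{j-1}>\delta$. Put $n=\lceil\eta^{-1}\log(1/\eta)\rceil+1\ge2$, and fix a path with $\tau\le t_0+H$. The $\tau_i$ accumulate, so there is a first $l$ with $N(\tau_l)\ge n$. Let $j$ be the last index up to $l$ that opens a cluster. Since $n\ge2$, we have $j<l$.

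The function $N$ is nonincreasing on each $[\tau_i,\tau_{i+1})$. So before $\tau_l$ we have $N\le n-1$ and $\Gamma\le(K_0+e^2K)/\eta$. For $j\le i<l$ we also have $\tau_{i+1}-\tau_i\le\delta=\eta^6$. Consequently
\begin{equation}\label{z0}
\zeta_i\ge z_0:=c_1\eta^{-2}\quad(j\le i<l),\qquad c_1=\tfrac12(K_0+e^2K)^{-2}.
\end{equation}

Define $\lambda=\eta\Gamma^2/A_i$ on $[\tau_i,\tau_{i+1})$ for $j\le i<l$, and $\lambda=0$ elsewhere. On the $i$th interval, $\int\lambda=\eta$ and $\frac12\int\lambda^2/\Gamma^2=\zeta_i$. For $t\in[\tau_j,\tau_l]$, the indices counted by $N(t)$ are consecutive and lie in $[j,l]$, because $j$ opens a cluster. Hence
\[
\Lambda_\delta(t):=\int_{t-\delta}^t\lambda\ge\eta\,(N(t)-1).
\]
This gives $\Gamma\le e^{2\eta}(K_0+Ke^{\Lambda_\delta})$ on $[\tau_j,\tau_l]$, and $\Lambda_\delta(\tau_l)\ge\log(1/\eta)$. For small $\delta$, Lemma \ref{det}(iii) applies to $s\mapsto\delta\lambda(\tau_j+\delta s)$ with $\rho=\eta$. It yields
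\begin{equation}\label{z1}
\sum_{i=j}^{l-1}\zeta_i\ge z_1:=e^{-4\eta}(1-\eta)^2\Big(1-\frac{\eta K_0}K\Big)^2\frac\kappa\delta .
\end{equation}

\emph{Step 3: summation over clusters.} Let $Z_i=e^{(1-\eta)\zeta_i}\one_{\{\zeta_i\ge z_0\}}$. Integrating \eqref{tail}, we find for small $\delta$
\[
\E[Z_i\,|\,\F_{\tau_i}]\le C_0\eta^{-1}e^{-\eta z_0}=C_0\eta^{-1}e^{-c_1/\eta}\le\tfrac12 .
\]
Let $O_j\in\F_{\tau_j}$ be the event that $\tau_j\le t_0+H$ and $j$ opens a cluster. At most $1+H/\delta$ of these events occur. By \eqref{z0} and \eqref{z1},
\[
\one_{\{\tau\le t_0+H\}}\le e^{-(1-\eta)z_1}\sum_{j\ge0}\one_{O_j}\sum_{l>j}Z_j\cdots Z_{l-1}.
\]
Given $\F_{\tau_j}$, the inner sum has expectation at most $\sum_{l>j}2^{j-l}=1$. Since $(1-\eta)z_1\ge(\kappa-C\eta)/\delta$, the theorem follows.
\end{proof}

\begin{proposition}\label{neg}
Assume \eqref{bounds} and $k\ge0$, and let $\eps>0$. There is $\delta_0>0$, depending only on $\eps,L,K_0,K,T$, such that for $\delta\le\delta_0$ and $0\le t_0\le t\le T$
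\[
\E_{t_0}\Phi^-(t_0,t)\le e^{-(\kappa-\eps)/\delta},\qquad\E_{t_0}\Phi(t_0,t)\ge\tfrac12e^{-2LT}.
\]
\end{proposition}
\begin{proof}
Let $X(t)=\Phi(t_0,t\wedge T)$. Before the first zero of $X$ the term in $k$ is nonnegative, so Theorem \ref{hit} applies with $2L$ in place of $L$. By \eqref{mom} and H\"older's inequality,
\[
\E_{t_0}X^-(t)\le C_n^{1/n}\,\P(\tau\le T\,|\,\F_{t_0})^{1-1/n}.
\]
Taking $n$ large gives the first bound.

Next let $A\in\F_{t_0}$ have positive probability, and put $\varphi(t)=\E[X(t)|A]$. For small $\delta$, the first bound (with $\eps=\kappa/2$) gives $\E[X^-(t)|A]\le\sqrt\delta$. By \eqref{mom} and $|X|=X+2X^-$, the conditional means of $|X(t)|$ and $|X(t-\delta)|$ are then at most $\varphi(t)+C\sqrt\delta$. So \eqref{fwd} gives $\varphi'\ge-2L\varphi-C'\sqrt\delta$. As $\varphi(t_0)=1$, we obtain $\varphi\ge e^{-2LT}-C'T\sqrt\delta$.
\end{proof}

For the converse bounds we test against $\mathcal E(h)=\exp(\int h\,dB-\frac12\|h\|_2^2)$, with $h\in L^2$ deterministic. Suppose that $Y$ solves a linear delay equation with deterministic bounded coefficients and initial data. By Girsanov's theorem, $t\mapsto\E[\mathcal E(h)Y(t)]$ solves the same equation with $dB$ replaced by $h\,dt$.

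In particular, take $a,\ell$ from Lemma \ref{det}(ii) and put $h_\delta(t)=-\delta^{-1}a(t/\delta-1)$. Let $dY=[K_0Y(t)+KY(t-\delta)]dB$ with $Y(0)=1$. Since $h_\delta=0$ on $[0,\delta)$, we have for every bounded deterministic initial segment
\begin{equation}\label{tilt}
\E[\mathcal E(h_\delta)Y(t)]=x_a(\ell)<0\quad\text{for }t\ge(\ell+1)\delta,\qquad\tfrac12\|h_\delta\|_2^2\le\frac{\kappa+\eps}\delta .
\end{equation}

\begin{lemma}\label{holder}
Suppose that $\E|Z|^n\le C_n$ for all $n$, and that $\E[\mathcal E(h)Z]\le-c<0$. For every $\eps>0$ there is $c'>0$, depending only on $\eps$, $c$ and $(C_n)$, such that
\[
\min\big\{\E Z^-,\ \P(Z<0)\big\}\ge c'\exp\big\{-\tfrac{1+\eps}2\|h\|_2^2\big\}.
\]
\end{lemma}
\begin{proof}
Let $Z_1=\min(Z^-,1)$ and $\gamma\in(0,\frac12)$, so that $Z^-\le Z_1^\gamma(1+|Z|)$. H\"older's inequality with exponents $1/\gamma$, $1/\gamma^2$ and $s=1/(1-\gamma-\gamma^2)$ gives
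\[
c\le\E[\mathcal E(h)Z^-]\le(\E Z_1)^\gamma\,\big\|1+|Z|\big\|_{L^{1/\gamma^2}}\,e^{(s-1)\|h\|_2^2/2}.
\]
Choose $\gamma$ so small that $(s-1)/\gamma\le1+\eps$, and solve for $\E Z_1$.
\end{proof}

\begin{corollary}[First zero of the delayed exponential]
Let $\sigma>0$, and let $\tau$ be the first zero of the solution of $dX(t)=\sigma X(t-\delta)dB(t)$ with $X=1$ on $[-\delta,0]$. As $\delta\to0$, we have $\sigma^2\delta\log\E\tau\to\kappa_*$, and $\sigma^2\delta\log\tau\to\kappa_*$ in probability.
\end{corollary}
\begin{proof}
Here $K_0=0$, $K=\sigma$ and $\kappa=\kappa_*/\sigma^2$. Theorem \ref{hit} gives $\P(\tau\le e^{(\kappa-\eps)/\delta})\to0$, and hence both lower bounds.

Now start from any continuous segment $\phi$ with $\phi(0)>0$. By linearity we may take $\phi(0)=1$. Then $X(\delta)$ is Gaussian with mean $1$ and variance $v=\sigma^2\int_{-\delta}^0\phi^2$. If $v\ge1$, it is negative with probability at least $\P(B(1)<-1)$. If $v<1$, all moments of $\sup_{[0,(\ell+1)\delta]}|X|$ are bounded uniformly in $\phi$ and $\delta$, so \eqref{tilt} and Lemma \ref{holder} apply. In both cases $X$ has a zero before time $(\ell+1)\delta$ with probability at least $\pi_\delta=c'e^{-(1+\eps)(\kappa+\eps)/\delta}$, where $c'>0$ does not depend on $\phi$ or $\delta$. The Markov property of the segment process gives $\E\tau\le(\ell+1)\delta/\pi_\delta$. With Markov's inequality, this yields both upper bounds.
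\end{proof}

\section{A sharp comparison principle}
Let $(p,q)$ solve \eqref{bsde} with data $(\xi,F+g)$, where $g\in\mathcal M^2$, and let $(p',q')$ solve it with data $(\xi',F)$. This covers two different generators, with $g$ their difference along $(p,q)$.

\begin{theorem}[Comparison up to an exponentially small error]\label{comp}
For every $\eps>0$ there is $\delta_0>0$, depending only on $\eps,L,K_0,K,T$, such that the following hold for all $\delta\le\delta_0$ and all constants $0\le m\le M$.
\begin{itemize}
\item[(i)] If $F$ satisfies {\rm(A1)}, $m\le\xi-\xi'\le M$ and $0\le g\le M$, then almost surely
\[
p(t)-p'(t)\ge\tfrac12e^{-2LT}m-Me^{-(\kappa-\eps)/\delta},\qquad t\in[0,T].
\]
\item[(ii)] Let $F(t,p,q)=K_0q(t)+K\E_tq(t+\delta)$, $g=0$ and $\xi'=0$. There is $\xi$ with values in $\{m,M\}$ such that
\[
p(0)-p'(0)\le m-(M-m)e^{-(\kappa+\eps)/\delta}.
\]
\end{itemize}
\end{theorem}
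\begin{proof}
(i) Put $P=p-p'$ and $Q=q-q'$. By (A1), used in both directions, there is a progressive process $\gamma$ with values in $[0,1]$ such that
\[
F(t,p,q)-F(t,p',q')=\gamma(t)\Big(U(t)+L\E_t\!\int_t^T\!P^+ds\Big)-(1-\gamma(t))\Big(U(t)+L\E_t\!\int_t^T\!P^-ds\Big).
\]
Let $\chi=2\gamma-1$, extended by zero to negative times. The right side equals $G(t,P,Q)$ for the coefficients
\begin{gather*}
\alpha(t)=L\chi(t)\sgn P(t),\qquad\bar\alpha(t)=L\chi(t-\delta)\sgn P(t),\\
\beta(t)=K_0\chi(t)\sgn Q(t),\qquad\bar\beta(t)=K\chi(t-\delta)\sgn Q(t),\\
k(s,t)=L\gamma(t)\one_{\{P(s)>0\}}+L(1-\gamma(t))\one_{\{P(s)<0\}}\qquad(t\le s).
\end{gather*}
They satisfy \eqref{bounds}, and $k\ge0$. By Proposition \ref{dual},
\begin{align*}
P(t)&=\E_t\Big[\Phi(t,T)(\xi-\xi')+\int_t^T\Phi(t,s)g(s)\,ds\Big]\\
&\ge m\,\E_t\Phi^+(t,T)-M\,\E_t\Big[\Phi^-(t,T)+\int_t^T\Phi^-(t,s)\,ds\Big].
\end{align*}
Proposition \ref{neg}, with $\eps/2$ in place of $\eps$, gives the bound for each $t$. It holds for all $t$ at once because $P$ is continuous.

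(ii) Here $p'=0$, and $\Phi=\Phi(0,T)$ has mean $1$. For $\xi=m+(M-m)\one_{\{\Phi<0\}}$, duality gives $p(0)=m-(M-m)\E\Phi^-$. Apply \eqref{mom}, \eqref{tilt} and Lemma \ref{holder} with a smaller $\eps$. They give $\E\Phi^-\ge e^{-(\kappa+\eps)/\delta}$ for small $\delta$.
\end{proof}

\section{Well-posedness of consumption from a delayed Volterra cash flow}
We return to \eqref{cash}--\eqref{S} and assume the following.
\begin{description}
\item[(A2)] The deterministic functions $b_0$ and $\partial_tb_0$ are continuous on $\{0\le s\le t\le T\}$. The deterministic function $\sigma_0$ is continuous on $[0,T]$ and not identically zero.
\end{description}
Let $(\G_t)$ be a subfiltration satisfying the usual conditions. The admissible controls are the positive $(\G_t)$-progressive elements of $\mathcal M^2$, and $\theta\in L^2(\F_T)$.

In differential form, \eqref{cash} has the coefficients
\[
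\alpha=\beta=0,\quad\bar\alpha(t)=b_0(t,t),\quad\bar\beta(t)=\sigma_0(t),\quad k(t,s)=\partial_tb_0(t,s+\delta)\one_{\{s+\delta\le t\}} .
\]
They satisfy \eqref{bounds} with $K_0=0$, $K=\max|\sigma_0|$ and some $L$ independent of $\delta$. Let $(p,q)$ solve \eqref{bsde} with generator \eqref{lin} and terminal value $\theta$; the contraction argument does not use the sign of $k$. This is the adjoint equation of \cite[Section 3]{KA} for the present model, written in adapted form. By Proposition \ref{dual},
\begin{equation}\label{price}
p(t)=\E_t[\theta\,\Phi(t,T)] .
\end{equation}
Since the coefficients are deterministic, $\Phi(t,T)$ is independent of $\F_t$.

\begin{proposition}\label{verif}
Assume {\rm(A2)}. If $p\ge c$ for a constant $c>0$, then $V_\delta(\theta)$ is finite and the optimal control, unique up to null sets, is
\begin{equation}\label{opt}
\hat u(t)=\frac1{\E[\theta\,\Phi(t,T)\,|\,\G_t]} .
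\end{equation}
If $\E p(t_0)<0$ for some $t_0<T$, then $V_\delta(\theta)=+\infty$.
\end{proposition}
\begin{proof}
The process $X^0-X^u$ solves \eqref{fwd} from time $0$ with $y=0$ and $v=u$. By Proposition \ref{dual},
\[
J(u)=\E[\theta X^0(T)]+\E\int_0^T\big(\log u(t)-\pi(t)u(t)\big)dt,\qquad\pi(t)=\E[p(t)|\G_t].
\]
If $p\ge c$, the integrand is maximal exactly at $u=1/\pi$. This control is bounded, and $\log\pi$ is integrable. If $\E p(t_0)<0$, then $\E p<0$ on an interval $I$, by continuity. Hence $J(1+n\one_I)\to+\infty$.
\end{proof}

\begin{theorem}[Critical ratio of the terminal price]\label{cons-thm}
Assume {\rm(A2)}.
\begin{itemize}
\item[(i)] Suppose that $\partial_tb_0\ge0$. Then for all small $\delta$, whatever the subfiltration,
\[
S(\delta)=\inf_{0\le t<T}\frac{\E\Phi^+(t,T)}{\E\Phi^-(t,T)},
\]
and \eqref{opt} is optimal whenever $1\le\theta\le S$ for a constant $S<S(\delta)$. Moreover
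\[
\lim_{\delta\to0}\delta\log S(\delta)=\frac{\kappa_*}{\max\sigma_0^2}.
\]
\item[(ii)] If $\partial_tb_0$ is negative somewhere and $\sigma_0$ has no zero, then $\limsup_{\delta\to0}S(\delta)<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: reduction to the dual process.} Let $S_0$ be the infimum in (i), where a ratio with zero denominator counts as $+\infty$. If $1\le\theta\le S$, then \eqref{price} and independence give
\[
p(t)\ge\E\Phi^+(t,T)-S\,\E\Phi^-(t,T),
\]
with equality for $\theta=1+(S-1)\one_{\{\Phi(t,T)<0\}}$. By Proposition \ref{verif}, $S(\delta)\le\max(1,S_0)$. With \eqref{mom} this gives, for every $t_0<T$,
\begin{equation}\label{Sup}
S(\delta)\le\max\big\{1,\ C_1/\E\Phi^-(t_0,T)\big\}.
\end{equation}
If $\partial_tb_0\ge0$, Proposition \ref{neg} shows that $\liminf\delta\log S_0\ge\kappa_*/\max\sigma_0^2$. For small $\delta$ and $1\le S<S_0$ it also gives $p\ge\frac12(1-S/S_0)e^{-2LT}>0$. So $S(\delta)=S_0$, and \eqref{opt} is optimal. In both parts it remains to bound $\E\Phi^-(t_0,T)$ from below.

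\emph{Step 2: a deterministic equation.} The function $z_\delta(t)=\E[\mathcal E(h)\Phi(t_0,t)]$ vanishes before $t_0$ and satisfies
\begin{equation}\label{z}
z_\delta(t)=1+\int_{t_0}^t\big[b_0(t,s)+\sigma_0(s)h(s)\big]z_\delta(s-\delta)\,ds .
\end{equation}
We shall use the following stability fact. Let $b$ be a bounded kernel, and let $f_\delta$ converge boundedly and pointwise on $(t_0,T]$ to a constant $f$. Suppose that $z_\delta$ and $z$ vanish before $t_0$ and solve
\[
z_\delta(t)=f_\delta(t)+\int_{t_0}^tb(t,s)z_\delta(s-\delta)\,ds,\qquad z(t)=f+\int_{t_0}^tb(t,s)z(s)\,ds .
\]
Then $z_\delta(T)\to z(T)$. This follows from Gronwall's lemma, because
\[
|z_\delta(t)-z(t)|\le|f_\delta(t)-f|+C\int_{t_0}^T|z(s-\delta)-z(s)|\,ds+C\int_{t_0}^t|z_\delta-z|\,ds .
\]

\emph{Step 3: end of the proof of (i).} Fix $t_0<T$ with $\sigma_0(t_0)\ne0$. Take $a,\ell$ from Lemma \ref{det}(ii), applied to the pair $(0,1)$. For small $\delta$ define $h$ on $[t_0,t_0+(\ell+1)\delta]$ by
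\[
\sigma_0(t)h(t)=-\frac1\delta\,a\Big(\frac{t-t_0}\delta-1\Big),
\]
and set $h=0$ elsewhere. Then $\delta\|h\|_2^2\to\|a\|_2^2/\sigma_0(t_0)^2$. Since $\|\sigma_0h\|_1=\|a\|_1$, Gronwall's lemma bounds $z_\delta$ uniformly in $\delta$.

By \eqref{z}, the function $\tilde z(s)=z_\delta(t_0+(s+1)\delta)$ satisfies
\[
\tilde z(s)=1-\int_0^{s^+}a(v)\tilde z(v-1)\,dv+O(\delta),\qquad-1\le s\le\ell .
\]
Hence $\tilde z\to x_a$ uniformly on $[-1,\ell]$. It follows that
\[
f_\delta(t):=1+\int_{t_0}^t\sigma_0(s)h(s)z_\delta(s-\delta)\,ds\longrightarrow x_a(\ell)
\]
boundedly on $(t_0,T]$. Step 2, with $b=b_0$, gives $z_\delta(T)\to x_a(\ell)\psi(T)$, where $\psi(t)=1+\int_{t_0}^tb_0(t,s)\psi(s)\,ds$.

As $\partial_tb_0\ge0$, we have $\psi'(t)\ge b_0(t,t)\psi(t)$ up to the first zero of $\psi$. So $\psi$ has no zero, and $\lim z_\delta(T)<0$. Lemma \ref{holder} and \eqref{Sup} now give
\[
\limsup_{\delta\to0}\delta\log S(\delta)\le\frac{(1+\eps)(\kappa_*+\eps)}{\sigma_0(t_0)^2}.
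\]
Let $\eps\to0$ and optimize over $t_0$.

\emph{Step 4: proof of (ii).} By continuity there are $0\le t_0<t_1<T$ with $\partial_tb_0(t_1,t_0)<0$. Write $\mathcal Kz(t)=\int_{t_0}^t\partial_tb_0(t,s)z(s)\,ds$. Let $z(t)=e^{-n(t-t_0)}$ on $[t_0,t_1]$, and continue $z$ by solving $z'=\mathcal Kz$. As $n\to\infty$, the function $nz$ converges uniformly on $[t_1,T]$ to the solution of
\[
y'(t)=\partial_tb_0(t,t_0)+\int_{t_1}^t\partial_tb_0(t,s)y(s)\,ds,\qquad y(t_1)=0 .
\]
Since $y'(t_1)<0$, we can fix $t_2\in(t_1,T)$ and $n$ such that $z(t_2)<0$. Redefine $z$ to equal $z(t_2)$ on $[t_2,T]$.

Put $c=0$ on $[t_1,t_2]$, and $c=(z'-\mathcal Kz)/z$ on the rest of $[t_0,T]$. Then $c$ is bounded and $z'=cz+\mathcal Kz$. The function $h(t)=\one_{[t_0,T]}(t)\,(c(t)-b_0(t,t))/\sigma_0(t)$ is bounded and independent of $\delta$. For this $h$, the function $z$ solves \eqref{z} with $\delta=0$. By Step 2, $z_\delta(T)\to z(T)<0$. Lemma \ref{holder} gives $\liminf_{\delta\to0}\E\Phi^-(t_0,T)>0$, and \eqref{Sup} completes the proof.
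\end{proof}

\begin{remark}\label{rem:KA}
Let $b_0=0$, $\sigma_0=\sigma$, $\delta<T\le2\delta$ and $\theta=\exp(\lambda B(T)-\frac12\lambda^2T)$. Then $\Phi(0,T)=1+\sigma(B(T)-B(\delta))$, and \eqref{price} gives
\[
p(0)=1+\sigma\lambda(T-\delta).
\]
So $V_\delta(\theta)=+\infty$ as soon as $\sigma\lambda(T-\delta)<-1$. The formula at the end of \cite[Section 6]{KA} would give $p(0)=e^{\sigma\lambda T}$, which is the value for $\delta=0$. The difference arises because a Girsanov transformation removes a term $\sigma q(t)$ from the generator, but not a term $\sigma\E_tq(t+\delta)$. The exponential martingale has to be replaced by the signed process $\Phi$, as in \eqref{opt}.
\end{remark}

\end{document}
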